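# The Best Success Thresholds of Node-Based Verification Algorithms over All Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari, Banihashemi and Lambadaris computed success thresholds of the node-based verification algorithms LM and SBB over random regular graphs. Later work treated irregular and spatially coupled ensembles. We bound these thresholds over *all* sensing graphs, with no assumption on degrees, cycles or the number of iterations. For every compression ratio $\delta=m/n$ in $(0,1)$, the best threshold of SBB is strictly below the information-theoretic limit $\delta$. As $\delta\to0$, it equals $(1/2+o(1))\delta$, while the best threshold of LM is $\Theta(\delta/\ln(1/\delta))$. Above our upper bounds, a positive fraction of the non-zero elements stays unverified, except with exponentially small probability. The main tool is a finite-length bound on the number of supports that one graph can recover.

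## I. Introduction

In compressed sensing, a signal of length $n$ with $k$ non-zero elements is to be recovered from $m$ linear measurements. A scheme is judged by the density $k/n$ that it handles at a given compression ratio $\delta=m/n$, or equivalently by its oversampling ratio $r_o=m/k$. For random signals with continuous non-zero values, the information-theoretic limit is $r_o=1$ [2]. Approximate message passing approaches it with suitably designed matrices [3].

Verification-based (VB) algorithms are much simpler, and run in linear time on sparse graphs. The two standard ones are called LM and SBB, after [4] and [5]. Eftekhari, Banihashemi and Lambadaris [1] studied simplified versions of them over random regular graphs. Their Theorem 2 identifies the nodes verified in each iteration. From it they compute a *success threshold* on the density, which depends on the graph and on the algorithm. Other work covers the unsimplified algorithms and raises the thresholds by changing the graph [6]–[10]. To our knowledge, it was not known how far a change of graph can go, or even whether it can bring SBB to $r_o=1$.

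Our goal is to pass from thresholds of particular ensembles to the best threshold $\alpha^*(\delta)$ over all graphs. We prove that

$$\delta/2\le \alpha^*_{\rm SBB}(\delta)<\delta\qquad\text{for every }\delta\in(0,1),$$

and that, as $\delta\to0$,

$$\alpha^*_{\rm SBB}(\delta)=\Big(\frac12+o(1)\Big)\delta,\qquad \alpha^*_{\rm LM}(\delta)=\Theta\Big(\frac{\delta}{\ln(1/\delta)}\Big).$$

The upper bounds are the main contribution. Density evolution is not available on arbitrary graphs, so we count recoverable supports instead.

Section II gives notation and earlier results. Sections III and IV describe the signal model and the algorithms. Section V states the main theorem and proves its upper bounds. Section VI constructs the graphs for the lower bounds, and Section VII discusses the results. The counting argument is given in the Appendix.

## II. Background

### A. Bipartite Sensing Graph

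A sensing graph has a set $\mathcal V$ of $n$ variable nodes and has $m$ check nodes. The neighbors of a check $c$ form the set $\mathcal M(c)\subseteq\mathcal V$, and these sets are arbitrary. We add a dummy check $c_0$ with no neighbors and value zero, which is not counted in $m$.

For $\mathcal U\subseteq\mathcal V$, the *trace* of $c$ on $\mathcal U$ is $\mathcal M(c)\cap\mathcal U$. We write $S_{\mathcal U}(c,c')$ for the symmetric difference of the traces of $c$ and $c'$. We will use the standard estimate

$$\binom{N}{\le q}:=\sum_{0\le i\le q}\binom Ni\le\Big(\frac{eN}{q}\Big)^q\qquad\text{for real }0<q\le N.\tag{1}$$

### B. Verification Based Algorithms

Luby and Mitzenmacher [4] introduced VB decoding for channel coding and left open the construction of capacity-achieving ensembles. Capacity was later approached with other decoding schemes, in particular ones that pass lists [6], [11].

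For LM and SBB themselves, Zhang and Pfister [6] analyzed random ensembles by differential equations. Eftekhari et al. developed density evolution for regular graphs [7] and irregular graphs [8]. The numerical optimization in [8] gives, for example, an SBB threshold of $0.3017$ at $\delta=1/2$. In [9], $r_o=3$ is shown to suffice as the density tends to zero. Kudekar and Pfister [10] found numerically that spatial coupling improves the message-based version of SBB. Li et al. [13] reach $r_o=2+\epsilon$ with complex weights and a different decoder.

Several of our tools are borrowed. The Appendix uses the doubling and halving updates of Littlestone's Winnow algorithm [15]. Counting sets through a short record of an algorithm follows Kleitman and Winston [16]. The separate treatment of nodes with few and with many close neighbors resembles [17].

Our SBB construction adapts the heavy-tailed degree distribution of [12]. A rule based on two equal checks was also studied for Raptor codes in [14]. Our LM construction adapts the block-by-block decoding used in spatially coupled group testing [18].

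## III. Encoding and Input Distribution

We use the model of [1]. Each signal element belongs to the support set $\mathcal K$ independently with probability $\alpha$, the *density factor*. The non-zero values are independent samples from a continuous distribution. The value of a check is the sum of its neighbors.

Almost surely, distinct subsets of $\mathcal K$ have distinct sums (compare [1, Theorem 1]). We assume this throughout. It has the following consequence.

**Fact.** Suppose the true values of all nodes outside $\mathcal U$ have been subtracted from the checks. Then $c$ and $c'$ have equal values if and only if $S_{\mathcal U}(c,c')\cap\mathcal K=\emptyset$.

For an algorithm $\mathsf A$ and $\delta\in(0,1)$, the *best success threshold* $\alpha^*_{\mathsf A}(\delta)$ is the supremum of the $\alpha$ with the following property. There are graphs with $n$ variable nodes and at most $\delta n$ checks on which $\mathsf A$ verifies every node with probability tending to one as $n\to\infty$.

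Our upper bounds hold in a stronger form. Call $a$ a *barrier* for $\mathsf A$ at ratio $\delta$ if every $\alpha>a$ admits an $\epsilon>0$ with the following property. For all large $n$ and every graph with at most $\delta n$ checks, $\mathsf A$ leaves at least $\epsilon n$ non-zero elements unverified with probability at least $1-e^{-\epsilon n}$.

A barrier bounds $\alpha^*_{\mathsf A}(\delta)$ from above. It also excludes success in the weaker sense used in the analysis of [1], where the unverified fraction need only tend to zero.

## IV. Decoding Process and Recovery Algorithms

The decoder keeps the set $\mathcal U$ of unverified nodes, initially $\mathcal V$. Each verified value is subtracted from the neighboring checks, and its node is removed. The rules are as follows [7].

- **ZCN.** The neighbors of a check with value zero are verified as zero.
- **D1CN.** If a check has exactly one neighbor, that neighbor receives the value of the check.
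- **ECN.** If several checks have the same non-zero value, the nodes adjacent to some but not all of them are verified as zero. If exactly one node is adjacent to all of them, it receives the common value.

LM uses the first two rules and SBB uses all three. The simplified versions in [1] make only some of these moves, so our upper bounds apply to them too.

For LM, call the ordered pairs $(c,c_0)$ with $c\ne c_0$ *eligible*. For SBB, every ordered pair of distinct checks, including $c_0$, is eligible. Consider two moves.

- **R1.** If $(c,c')$ is eligible and $S_{\mathcal U}(c,c')\cap\mathcal K=\emptyset$, delete $S_{\mathcal U}(c,c')$ from $\mathcal U$.
- **R2.** If some trace on $\mathcal U$ is a single node, delete that node from $\mathcal U$.

By the Fact, ZCN is R1 with $c'=c_0$, and D1CN is R2. An ECN step is a sequence of R1 moves, possibly followed by R2. Conversely, if R1 or R2 can delete a node, then one of the algorithm's rules can verify a node. So each algorithm performs these moves until neither makes progress.

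## V. Asymptotic Analysis Framework

We first describe the verified nodes on an arbitrary graph, by the usual stopping-set argument [19]. Call $\mathcal W\subseteq\mathcal V$ *closed* for $\mathcal K$ if both of the following hold:

- no trace on $\mathcal W$ is a single node;
- for every eligible pair, $S_{\mathcal W}(c,c')$ is empty or meets $\mathcal K$.

Call $\mathcal K$ *recoverable* if the algorithm verifies every element of $\mathcal K$ when $\mathcal K$ is the support.

**Theorem 1.** *On any graph and under any order of moves, the final unverified set $\mathcal U_\infty(\mathcal K)$ is the largest set closed for $\mathcal K$. It is increasing in $\mathcal K$, and every subset of $\mathcal K\setminus\mathcal U_\infty(\mathcal K)$ is recoverable.*

*Proof.* The final set is closed. Let $\mathcal W$ be any closed set, and suppose $\mathcal W\subseteq\mathcal U$ before a move. If R1 is applied to $(c,c')$, then $S_{\mathcal W}(c,c')$ misses $\mathcal K$ and is therefore empty. So no node of $\mathcal W$ is deleted. If R2 deleted a node $v\in\mathcal W$, some trace on $\mathcal W$ would be $\{v\}$, which is impossible. Thus $\mathcal W\subseteq\mathcal U$ throughout.

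A set closed for $\mathcal K$ is closed for every superset of $\mathcal K$, which gives monotonicity. Finally, if $\mathcal K'\subseteq\mathcal K\setminus\mathcal U_\infty(\mathcal K)$, then $\mathcal U_\infty(\mathcal K')\subseteq\mathcal U_\infty(\mathcal K)$ is disjoint from $\mathcal K'$. ∎

Let $D_{\mathsf A}(k)$ be the number of sets of size $k$ that are recoverable by $\mathsf A$.

**Theorem 2.** *Consider any graph, and let $1\le k\le\min(m,n)$ and $0<\eta\le1$. Let $\Delta>0$ satisfy $m-k\le\Delta\le m$, and put*

$$H=k\ln\frac{en}{k},\qquad E=36\,\Delta\ln\frac{1300\,(m+H)}{\eta\Delta}.$$

*Then*

$$D_{\rm LM}(k)\le e^{E},\qquad D_{\rm SBB}(k)\le\binom{n}{\le(1+\eta)\Delta}\,e^{E}.$$

The proof is in the Appendix. Its starting point is that every productive move makes two distinct traces equal, which can happen at most $m$ times. The non-zero elements use $k$ of these moves. At most $m-k$ others remain, and together with their timing they determine the support. Naming such a move directly costs on the order of $\ln m$ nats, which is too much. We show that, on average, a move can be described by about one variable node (none for LM) and a short label.

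**Corollary 1.** *On any graph, the probability that $\mathsf A$ verifies at least $k$ non-zero elements is at most $\alpha^kD_{\mathsf A}(k)$.*

*Proof.* By Theorem 1, this event forces $\mathcal K$ to contain a recoverable set of size $k$. Each such set lies in $\mathcal K$ with probability $\alpha^k$. ∎

**Theorem 3 (Main theorem).** *Write $t=\ln(1/\delta)$.*

*(a) For every $\delta\in(0,1)$,*
$$\delta/2\le\alpha^*_{\rm SBB}(\delta)<\delta.$$

*(b) For all sufficiently small $\delta$,*
$$\alpha^*_{\rm SBB}(\delta)\le\frac{\delta}{2-73(\ln t)/t}.$$

*(c) As $\delta\to0$,*
$$\Big(\frac{\pi^2}{6}-o(1)\Big)\frac{\delta}{t}\le\alpha^*_{\rm LM}(\delta)\le500\,\frac{\delta}{t}.$$

*In (a) there is a barrier strictly below $\delta$, and the upper bounds in (b) and (c) are barriers. The lower bounds are obtained with graphs having $O(n)$ edges.*

*Proof of the upper bounds.* Adding empty checks changes nothing, so assume $m=\lfloor\delta n\rfloor$. Fix $0<a<\delta$ and put

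$$k=\lfloor an\rfloor,\qquad \tau=\ln(1/a),\qquad x=\delta/a-1.$$

Then $m/k\to1+x$ and $H/k\to1+\tau$ as $n\to\infty$.

We claim that $a$ is a barrier whenever

$$\limsup_{n\to\infty}\ \max_{\text{graphs}}\ \frac1k\ln D_{\mathsf A}(k)<\tau.\tag{2}$$

Given $\alpha>a$, choose $\alpha_0\in(a,\alpha]$ such that the left side of (2) is below $\ln(1/\alpha_0)$. At density $\alpha_0$, Corollary 1 shows that fewer than $k$ non-zero elements are verified, with probability $1-e^{-\Omega(n)}$. A Chernoff bound gives $|\mathcal K|\ge(a+\alpha_0)n/2$ with probability $1-e^{-\Omega(n)}$. On these two events, at least $(\alpha_0-a)n/2$ non-zero elements remain unverified. Since $\mathcal K\cap\mathcal U_\infty(\mathcal K)$ increases with $\mathcal K$, the same conclusion holds at density $\alpha$. This proves the claim.

For SBB, apply Theorem 2 with $\Delta=m-k$, and write $y=(1+\eta)x$. By (1), condition (2) holds if $ya<1$ and

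$$y\ln\frac ey+y\tau+36x\ln\frac{1300(2+x+\tau)}{\eta x}<\tau.\tag{3}$$

For (a), take $\eta=1$ and let $a$ increase to $\delta$. The left side of (3) tends to zero and the right side tends to $t>0$. So some $a<\delta$ is a barrier.

For (b), take $\eta=1/t$ and $x=1-73(\ln t)/t$. For small $\delta$ we have $1/2\le x\le1$, $t\le\tau\le t+\ln2$ and $ya<1$. The three terms on the left of (3) are at most $1$, $x\tau+2$ and $72\ln t+O(1)$, respectively. Since $\tau-x\tau\ge73\ln t$, (3) holds for large $t$.

For (c), apply Theorem 2 with $\Delta=m$ and $\eta=1$. Condition (2) holds for LM if

$$36(1+x)\ln\Big[1300\Big(1+\frac{1+\tau}{1+x}\Big)\Big]<\tau.$$

Take $1+x=t/500$, so that $a=500\delta/t$ and $\tau/t\to1$. The left side divided by $t$ tends to $\frac{36}{500}\ln(1300\cdot501)<0.97$. So the condition holds for small $\delta$. ∎

## VI. Construction of Sensing Graphs

This section proves the lower bounds of Theorem 3. We use random graphs, and deterministic graphs follow by averaging. The abbreviation w.h.p. means with probability tending to one. Both constructions end with the following standard step.

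**Lemma 1.** *Join each variable node independently to three distinct checks, chosen uniformly among $m'$ new checks. Fix $\mathcal U$ with $|\mathcal U|\le m'/10$. Then w.h.p. as $m'\to\infty$, uniformly in $\mathcal U$, every nonempty $\mathcal W\subseteq\mathcal U$ has a new check with exactly one neighbor in $\mathcal W$.*

*Proof.* If a set of size $s$ has no such check, its $3s$ new edges end in at most $3s/2$ checks. By (1), the probability that such a set exists is at most

$$\sum_{1\le s\le m'/10}\Big(\frac{em'}{10s}\Big)^s\Big(\frac{2em'}{3s}\Big)^{3s/2}\Big(\frac{3s}{2m'}\Big)^{3s}\le\sum_{1\le s\le m'/10}\Big(2.3\sqrt{s/m'}\Big)^s.$$

Each term is at most $0.73^s$ and tends to zero for fixed $s$. Hence the sum tends to zero. ∎

### A. Graphs for SBB

Let $0<\alpha<\delta/2$. Choose $\rho>2$ and $\epsilon>0$ with $\rho\alpha+10\epsilon<\delta$. Then choose $d$ so that

$$\sigma:=\sum_{i=2}^d\frac1{i(i+1)}=\frac12-\frac1{d+1}>\frac1\rho.$$

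Take $\lceil\rho\alpha n\rceil$ checks. Each variable node independently receives degree $i+1$ with probability $1/(\sigma i(i+1))$, for $2\le i\le d$, and picks a uniformly random set of that many checks. Give every variable node on a 4-cycle an extra check of degree one. The expected number of these extra checks is $O(1)$.

Let $\mathcal U$ be the final unverified set on this graph. It has the following property.

(∗) *No $v\in\mathcal U$ has two checks whose neighbors other than $v$ all lie outside $\mathcal U\cap\mathcal K$.*

Indeed, suppose $c,c'$ were such checks. Since $v\in\mathcal U$, it has no check of degree one, so it is on no 4-cycle. Thus $v$ is the only common neighbor of $c$ and $c'$. The set $S_{\mathcal U}(c,c')$ misses $\mathcal K$, so it is empty. Then the trace of $c$ is $\{v\}$, which contradicts closedness.

Explore the graph from a fixed variable node, passing only through non-zero variable nodes after the root. To any fixed depth, the exploration converges in distribution to a branching process. In that process, each check has a Poisson number of children with $i$ child checks, of mean $1/(\rho\sigma i)$, independently for $2\le i\le d$.

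Declare no check to be $0$-clear. Call a check $(\ell+1)$-clear if each of its children has at least two $\ell$-clear child checks. By (∗) and induction, an $\ell$-clear check has no child in $\mathcal U$. The probability $y_\ell$ that a check is not $\ell$-clear satisfies $y_0=1$ and

$$1-y_{\ell+1}=\exp\big(-g(y_\ell)/(\rho\sigma)\big),$$

where

$$g(y)=\sum_{i=2}^d\frac{y^i+i(1-y)y^{i-1}}{i}=\sum_{i=1}^d\frac{y^i}{i}-y^d\le-\ln(1-y).$$

Thus $y_1<1$ and $1-y_{\ell+1}\ge(1-y_\ell)^{1/(\rho\sigma)}$. Since $\rho\sigma>1$, we get $y_\ell\to0$.

By (∗), the root lies in $\mathcal U$ with probability at most $2y_\ell+o(1)$, for every fixed $\ell$. So $\mathbb E|\mathcal U|=o(n)$, and $|\mathcal U|\le\epsilon n$ w.h.p.

Now add $\lceil10\epsilon n\rceil$ independent checks as in Lemma 1. A closed set of the enlarged graph is closed in the original graph, so it lies in $\mathcal U$. By Lemma 1, w.h.p. it must be empty. The total number of checks is below $\delta n$ w.h.p. Therefore $\alpha^*_{\rm SBB}(\delta)\ge\delta/2$. ∎

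### B. Graphs for LM

Fix $0<\theta<\theta'<\pi^2/6$, and put $\alpha=\theta\delta/t$ and $\mu=\theta'/t$. As $\delta\to0$, we have $\ln(1/\alpha)=(1+o(1))t$, whereas

$$-\sum_{s\ge1}\ln(1-e^{-s\mu})\ge-\frac1\mu\int_\mu^\infty\ln(1-e^{-u})\,du=\Big(\frac{\pi^2}{6}-o(1)\Big)\frac{t}{\theta'}.$$

So for each sufficiently small $\delta$ we can fix $d$, and then $B$, such that

$$\prod_{s=1}^d(1-e^{-s\mu})<\alpha,\qquad\Big(1+\frac dB\Big)\frac\alpha\mu+30\alpha<\delta.\tag{4}$$

Form $B$ blocks of $b=\lfloor n/B\rfloor$ variable nodes, and measure the leftover nodes individually. Take $B+d-1$ groups of $\lceil\alpha b/\mu\rceil$ checks. Each node in block $i$ independently picks one uniformly random check in each of the groups $i,\dots,i+d-1$. In addition, give each block its own $\lceil30\alpha b\rceil$ checks as in Lemma 1. By (4), there are fewer than $\delta n$ checks for large $n$.

Call a zero node in block $i$ *hidden* if each of its $d$ group checks has a non-zero neighbor in a block numbered $i$ or higher. In group $i+s-1$, such neighbors come only from blocks $i,\dots,i+s-1$. W.h.p. these blocks contain at most $(s\alpha+o(1))b$ non-zero nodes. By concentration of the number of occupied bins, those nodes hit at most a fraction $1-e^{-s\mu}+o(1)$ of the group. This holds w.h.p. for all of the finitely many pairs $(i,s)$.

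Condition on $\mathcal K$ and on the group edges of its nodes. The zero nodes are then hidden independently, each with probability at most $\alpha$ for large $n$, by (4). So w.h.p. every block has at most $3\alpha b$ nodes that are non-zero or hidden. This set is independent of the block's own checks, so Lemma 1 applies to it.

Suppose the final unverified set $\mathcal U$ is nonempty, and let $i$ be the first block that it meets. A zero node of block $i$ that is not hidden has a check with no neighbor in $\mathcal U\cap\mathcal K$. By closedness, that node is outside $\mathcal U$. So all nodes of $\mathcal U$ in block $i$ are non-zero or hidden. Lemma 1 now gives a check whose trace is a single node, a contradiction.

Thus $\alpha^*_{\rm LM}(\delta)\ge\theta\delta/t$ for small $\delta$. This completes the proof of Theorem 3. ∎

## VII. Discussion

In [1, Theorem 2], simplified SBB verifies a non-zero node when it is the only unverified non-zero neighbor of at least two checks. Each such verification uses up two checks. Full SBB can spend just one, and the thresholds in [8] show that it does beat $r_o=2$ at moderate densities. By Theorem 3, this saving vanishes as $\delta\to0$ whatever graph is used, even one that is dense or rich in short cycles.

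Table I summarizes the results. It includes the Genie algorithm of [1], which knows the support and reaches the limit with the graphs of [12].

**Table I.** Best oversampling ratio $\delta/\alpha^*(\delta)$ over all graphs

| Algorithm | Fixed $\delta\in(0,1)$ | $\delta\to0$ |
|---|---|---|
| Genie [12] | $1$ | $1$ |
| SBB | in $(1,2]$ | tends to $2$ |
| LM | greater than $1$ | $\Theta(\ln(1/\delta))$ |

The upper bounds remain valid with arbitrary non-zero edge weights. Equal check values then still force $S_{\mathcal U}(c,c')\cap\mathcal K=\emptyset$ almost surely, so the three rules still make only the moves R1 and R2.

We have not optimized the constants, and the upper bounds are numerically weak at moderate $\delta$. For instance, (3) with $\eta=1$ and $x=10^{-3}$ gives $\alpha^*_{\rm SBB}(\delta)\le\delta/1.001$ for all $\delta\le1/2$. We do not determine $\alpha^*_{\rm SBB}(\delta)$ at fixed $\delta$, or the leading constant for LM.

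## Appendix: Detailed Proof of Theorem 2

For each recoverable set $\mathcal K$ of size $k$, we run an auxiliary procedure that knows $\mathcal K$. We extract a record from the run, show that the record determines $\mathcal K$, and count the records.

### A.1. General Setup

Here "check" includes $c_0$, so there are $m+1\le2m$ checks. The word "first" refers to fixed orders that do not depend on $\mathcal K$. Put

$$L=\Big\lceil\frac{648(m+H)}{\eta\Delta}\Big\rceil,\qquad\lambda_j=2^jL\quad(0\le j\le J),$$

where $J\ge0$ is least with $\lambda_J\ge2H$. We call $j$ a *level*. Note that $L\ge648$ and $2L\le1300(m+H)/(\eta\Delta)$.

The procedure maintains:

- a set $\mathcal U$, initially $\mathcal V$, which only shrinks;
- a positive *mass* $w_v$ for each $v\in\mathcal U$, initially $k/n$;
- for each check and level, an ordered *list* of checks, initially empty, which only grows.

Write $S=S_{\mathcal U}$ and

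$$w(c,c')=\sum_{v\in S(c,c')}w_v,\qquad\kappa(c,c')=|S(c,c')\cap\mathcal K|.$$

Both satisfy the triangle inequality, and $\kappa$ never increases. The mass $w(c,c')$ serves as an estimate of $\kappa(c,c')$.

A check is *full* at level $j$ when its level-$j$ list has $\lambda_j^2$ entries. At the moment $c$ becomes full, it is permanently assigned a *hub* $z_j(c)$. If its list meets the list of an existing level-$j$ hub, take the first such hub. Otherwise $c$ itself becomes a hub, and $z_j(c)=c$. The set $S(c,z_j(c))$ is the level-$j$ *petal* of $c$. Its value at the moment of assignment is the *initial petal*.

### A.2. The Auxiliary Procedure

A *test with bound $h$* is applied only to a pair with $w(c,c')\le h$. It *passes* if $\kappa(c,c')\le3h$. Otherwise it *fails*, and all masses in $S(c,c')$ are doubled.

There are four operations at each level $j$. Lists, fullness, hubs and petals refer to that level.

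- **O1.** Suppose $(c,c')$ is eligible, $c$ is not full, $c'$ is not on the list of $c$, and $w(c,c')\le\lambda_j$. Test the pair with bound $\lambda_j$. If it passes, append $c'$ to the list of $c$.
- **O2.** Suppose two hubs satisfy $0<w(z,z')\le25\lambda_j$. Test them with bound $25\lambda_j$. If the test passes, delete $S(z,z')$ from $\mathcal U$.
- **O3.** If a petal has mass greater than $12\lambda_j$, halve all masses in it.
- **O4.** If a node lies in the petals of more than $\lambda_j^2$ checks, delete it from $\mathcal U$.

Whether an operation applies is determined by the state, without reference to $\mathcal K$. The state is *stable* if none applies.

Lists of distinct level-$j$ hubs are disjoint, and $\kappa(c,c')\le3\lambda_j$ whenever $c'$ is on the list of $c$. Therefore

$$\#\{\text{level-}j\text{ hubs}\}\le 2m/\lambda_j^2,\qquad\kappa(c,z_j(c))\le6\lambda_j.\tag{5}$$

The second bound holds from the moment of assignment onward.

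A triple $(j,c,c')$ is *admissible* if it meets three conditions. First, $S(c,c')$ is nonempty and disjoint from $\mathcal K$. Second, $j=0$ or $w(c,c')>\lambda_j/4$. Third, one of the following holds at level $j$:

- (i) $c'$ is on the list of $c$;
- (ii) $c$ is full and $c'=z_j(c)$;
- (iii) both checks are full, their hubs have the same trace, and their petals share an element of $\mathcal K$.

The first alternative that holds is the *type* of the triple.

At each step, the procedure takes the first of the following actions that is possible, and it stops if none is.

1. Perform the first applicable operation among O1–O4.
2. *Fire* the first admissible triple $(j,c,c')$, that is, delete $S(c,c')$ from $\mathcal U$.
3. *Peel* the first node that is the only element of some trace, that is, delete it from $\mathcal U$.

For LM, a list can contain only $c_0$. So no check becomes full, O2–O4 never occur, and all firings have type (i).

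**Lemma 2.** *The procedure terminates, and the total mass never exceeds $2H$. At each level $j$, at most $2^{-j}\Delta$ tests fail. At each level $j\ge1$, there are at most $2^{-j}\Delta$ firings.*

*Proof.* Consider the potential

$$\Phi=\sum_{v\in\mathcal U\setminus\mathcal K}w_v+\sum_{v\in\mathcal U\cap\mathcal K}(w_v-\ln w_v).$$

Initially $\Phi=H$. The term of each node $v$ is at least $w_v/2$, so deletions decrease $\Phi$. A failed test with bound $h$ changes $\Phi$ by

$$w(c,c')-\kappa(c,c')\ln2<h-3h\ln2<-h.$$

By (5), O3 changes $\Phi$ by at most $-6\lambda_j+6\lambda_j\ln2<-\lambda_j$. Thus $\Phi$ never increases, and the total mass is at most $2\Phi\le2H$.

It follows that at most $H/\lambda_j$ tests fail at level $j$. A firing at level $j\ge1$ lowers $\Phi$ by more than $\lambda_j/4$, so there are at most $4H/\lambda_j$ of them. Both numbers are at most $2^{-j}\Delta$.

Masses therefore change only finitely often. Every other step extends a list or shrinks $\mathcal U$, so the procedure terminates. ∎

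**Lemma 3.** *In a stable state, suppose some eligible pair has $S(c,c')$ nonempty and disjoint from $\mathcal K$. Then an admissible triple exists.*

*Proof.* Let $j$ be least with $w(c,c')\le\lambda_j$. It exists by Lemma 2, and either $j=0$ or $w(c,c')>\lambda_j/2$.

If one of the two checks is on the level-$j$ list of the other, we have a triple of type (i). For LM, stability under O1 forces this case. For SBB, the only other possibility allowed by stability is that both checks are full. Let $z,z'$ be their hubs. Stability under O3 gives

$$w(z,z')\le12\lambda_j+\lambda_j+12\lambda_j=25\lambda_j.$$

Stability under O2 then gives $w(z,z')=0$, so the hubs have the same trace.

Hence $S(c,c')$ is the symmetric difference of the two petals. Since it misses $\mathcal K$, the petals contain the same elements of $\mathcal K$. If they contain one, then $(j,c,c')$ satisfies (iii). Otherwise both petals miss $\mathcal K$. One of them has mass at least $w(c,c')/2$, and it gives an admissible triple by (ii). ∎

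Lemma 3 has two consequences. First, every peeled node lies in $\mathcal K$. Indeed, if the trace of $c$ were $\{v\}$ with $v\notin\mathcal K$, the lemma would apply to $(c,c_0)$, and a firing would take precedence.

Second, the final set $\mathcal U$ is closed. Since $\mathcal K$ is recoverable, Theorem 1 shows that this set is disjoint from $\mathcal K$.

Let $P_0$ be the set of elements of $\mathcal K$ deleted by O2 or O4. Firings delete no element of $\mathcal K$, so we have the disjoint union

$$\mathcal K=P_0\cup\{\text{peeled nodes}\}.\tag{6}$$

**Lemma 4.** *We have $|P_0|\le\eta\Delta/2$, and there are at most $(1+\eta/2)\Delta$ firings in total.*

*Proof.* Each passed O2 test makes two previously distinct hub traces equal, and equal traces stay equal. By (5), there are at most $2m/\lambda_j^2$ such tests at level $j$. Each deletes at most $75\lambda_j$ elements of $\mathcal K$.

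Also by (5), there are at most $12m\lambda_j$ incidences between $\mathcal K$ and the level-$j$ initial petals. A node deleted by O4 at level $j$ lies in more than $\lambda_j^2$ of these initial petals. Hence

$$|P_0|\le\sum_j\frac{150m+12m}{\lambda_j}\le\frac{324m}{L}\le\frac{\eta\Delta}{2}.$$

The number of distinct traces starts at no more than $m+1$, never increases, and is always at least one. Every firing decreases it. So does every peeling, since a one-element trace becomes equal to the trace of $c_0$. By (6) there are $k-|P_0|$ peelings. So there are at most $m-k+|P_0|\le(1+\eta/2)\Delta$ firings. ∎

### A.3. The Record of a Run

For each firing of type (iii), call the first element of $\mathcal K$ shared by the two petals its *link*. Let $P$ consist of $P_0$ and all links. Then $P\subseteq\mathcal K$, and Lemma 4 gives

$$|P|\le(1+\eta)\Delta.\tag{7}$$

For LM, $P$ is empty.

Each fired triple $(j,c,c')$ has an *address* and a *birth time*, defined by its type.

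- **Type (i).** The address is $(c,i)$, where $c'$ is the $i$-th entry of the list of $c$. Here $i\le\lambda_j^2$. Birth is the moment that entry was appended.
- **Type (ii).** The address is $c$. Birth is the moment $c$ received its hub.
- **Type (iii).** The address is $(c,i,l)$. The link is the $i$-th element of $P$ in the initial petal of $c$. The check $c'$ is the $l$-th check, in order of becoming full at level $j$, whose initial petal contains the link. Birth is the earliest moment when both checks have hubs and these hubs have the same trace.

In type (iii), $i\le6\lambda_j$ by (5). At the firing, the link is still in $\mathcal U$, so it lies in every existing petal that contained it initially. Stability under O4 therefore gives $l\le\lambda_j^2$.

In every type, birth is no later than the firing, and $\kappa(c,c')\le12\lambda_j$ at birth. The *label* of the firing consists of its type, its address and this value of $\kappa(c,c')$.

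The *record* of the run consists of $P$ and, for each level $j$, two unordered sets:

- the serial numbers of the failed tests, counted among the tests at level $j$;
- the labels of the firings at level $j$.

The record does not contain the times or the order of the firings.

**Lemma 5.** *Distinct recoverable sets of size $k$ have distinct records.*

*Proof.* Suppose $\mathcal K$ and $\mathcal K'$ have the same record. We show by induction that their runs take the same steps. Assume they have done so up to now.

Each node deleted so far belongs to both sets or to neither. Indeed, nodes deleted by firings belong to neither, and peeled nodes belong to both. A node deleted by O2 or O4 belongs to the support exactly when it lies in $P$.

If the common state is not stable, both runs choose the same operation. If that operation involves a test, the test has the same level and serial number in both runs, and hence the same outcome.

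Now let the state be stable, and suppose the run for $\mathcal K$ fires $(j,c,c')$. Its label is also the label of some level-$j$ firing in the run for $\mathcal K'$.

Apart from $P$, the address refers only to list entries, hubs, initial petals and positions in the order of becoming full. All the items it refers to were fixed during the common part of the runs, and they never change afterwards. So the address denotes the same pair $(c,c')$ in both runs, with the same birth time, which lies in the common part.

The label shows that $\kappa(c,c')$ had the same value at birth for $\mathcal K$ and for $\mathcal K'$. Since then it has dropped by the same amount in both runs, because the two sets agree on deleted nodes. It is now zero for $\mathcal K$, so it is zero for $\mathcal K'$. In type (iii), the link lies in $P\subseteq\mathcal K'$. The remaining conditions for admissibility depend only on the state. Thus $(j,c,c')$ is currently admissible for $\mathcal K'$ as well.

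Consequently the run for $\mathcal K'$ also fires now, and its triple comes no later in the fixed order. By symmetry, the two triples coincide. If neither run fires, both peel the same node or both stop.

The two runs therefore peel the same nodes. By (6), and since $P_0\subseteq P\subseteq\mathcal K$, each support is the union of $P$ and the peeled nodes. Hence $\mathcal K=\mathcal K'$. ∎

### A.4. Derivation of the Bound

At level $j$, at most $\Delta\le m$ tests fail. At most $2m\lambda_j^2$ tests pass in O1, and at most $m$ pass in O2. So every serial number is at most $3m\lambda_j^2$. The number of possible labels is at most

$$2m\,(\lambda_j^2+1+6\lambda_j^3)(12\lambda_j+1)\le182\,m\lambda_j^4.$$

Since $\lambda_j\ge648$, the level-$j$ part of the record is a subset of a fixed set of size $N_j=m\lambda_j^5$.

By Lemmas 2 and 4, this subset has at most $q_j=3\cdot2^{-j}\Delta$ elements. We have $q_j\le N_j$, and $m/\Delta\le L$ gives $eN_j/q_j\le\lambda_j^6$. By (1), the logarithm of the number of choices over all levels is at most

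$$\sum_{j\ge0}6q_j\ln\lambda_j=18\Delta\sum_{j\ge0}2^{-j}(\ln L+j\ln2)=36\Delta\ln(2L)\le E.$$

There is one choice of $P$ for LM. For SBB, (7) gives at most $\binom{n}{\le(1+\eta)\Delta}$ choices. Theorem 2 now follows from Lemma 5. ∎
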